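# Nested Slice Sampling on Separated Modes: The Cost of Whitening Without Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested Slice Sampling (NSS) draws its search directions from the covariance of the whole live set, without clustering. We determine what this costs on nearly Gaussian modes of equal shape and weight, in fixed dimension $d$, as their separation $D$ grows. We assume bounded slice widths and batches of at most half the live set. Let $s$ be the dimension of the affine hull of the mode centres. With $D^{o(1)}$ live points, the mutation length needed in the worst case is $D^{\kappa+o(1)}$, where $\kappa=1$ for collinear centres, $\kappa=2$ for $2\le s<d$, and $\kappa=0$ for $s=d$. At smaller exponents, the evidence of some mode is underestimated by a factor $\exp(D^{c})$. If mode evidences are required over a range of temperatures and $d-s\ge2\kappa$, no number of live points lowers the cost exponent. Under that accuracy requirement, two modes need at least $D^{(d-1)/3-o(1)}$ live points at the default mutation length. Whitening with parent-to-child displacements instead solves the same problems in $O(\ln^4D)$ slice updates, still without clustering.

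## 1 Introduction

Bayesian inference on a multimodal target requires the mass of each mode. For a prior $\Pi$, an energy $E$ and a partition of parameter space into regions $V_1,\dots,V_M$, these masses are given by the mode evidences

$$
Z_j(\beta)=\int_{V_j}e^{-\beta E(x)}\,\Pi(dx),\qquad Z(\beta)=\sum_jZ_j(\beta).
$$

Nested Sampling (Skilling, 2006) estimates them at every inverse temperature $\beta$ from one run, by moving a population of live points through shrinking energy contours.

Yallup, Kroupa and Handley (2026) designed NSS to do this on accelerators. Their theory covers the cost of a slice update and its optimal width in a single ellipsoid. They also remove the clustering used in earlier codes, and report good results on multimodal benchmarks with one global covariance and $p=d$ updates per replacement. They leave the scaling limits on such targets open.

We locate one such limit on an easy family of multimodal targets. The modes have the same volume at every likelihood level once they have separated, and each has constant prior mass, so finding them presents no difficulty. Our contributions, under the assumptions of Section 2, are as follows.

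(i) We find the exact exponent of the mutation length that NSS needs with $D^{o(1)}$ live points. It is $0$, $1$ or $2$, according to the affine dimension of the centres (Section 3.1).

(ii) We bound how far additional live points can compensate for short chains when a range of temperatures is required. For $d-s\ge2\kappa$ this gives the optimal cost exponent over all population sizes (Section 3.2).

(iii) We show that a different estimate of the metric reduces the cost on this family from a power of $D$ to a power of $\ln D$ (Section 3.3).

Formal statements and proofs are in Appendix A.

## 2 Background and Theoretical Framework

### 2.1 Separated wells

Fix $d\ge2$ and distinct centres $a_1,\dots,a_M\in(-1,1)^d$, with $M\ge2$. Let $s$ be the dimension of their affine hull, and put

$$
n=d-s,\qquad \kappa=\begin{cases}\min(s,2),&s<d,\\0,&s=d.\end{cases}
$$

The prior is uniform on $\Omega=(-D,D)^d$, and $D\to\infty$. Set $\eta=1/\ln D$. A *drift* is an $\eta$-Lipschitz map $\zeta:[0,\infty)\to\mathbb R^d$ that vanishes on $[\sqrt D,\infty)$. Define

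$$
K_r=\Omega\cap\bigcup_{j=1}^M B\big(Da_j+\zeta(r),\,r\big),\qquad R(x)=\inf\{r:x\in K_r\},\qquad E=\tfrac12R^2 .
$$

The balls are open, and the contours $K_r$ increase with $r$. There is a constant $c_0>0$ such that, for $r\le c_0D$, the balls lie inside $\Omega$ and are at least $c_0D$ apart. We call them *wells*. The region $V_j$ is the Voronoi cell of $Da_j$.

The Lipschitz condition gives

$$
E(x)=\big(1+O(\eta)\big)\min_j\tfrac12\,|x-Da_j-\zeta(0)|^2
$$

throughout $\Omega$. The posterior is therefore within $O(\eta)$ in total variation of an equal mixture of unit Gaussians. The drift does not change contour volumes, so

$$
Z_j(\beta)=(1+o(1))\,(2\pi/\beta)^{d/2}(2D)^{-d}\qquad\text{uniformly for }\beta\in[1/D,1].\tag{1}
$$

### 2.2 Nested Slice Sampling

NSS has $m\ge2$ live points, batch size $1\le k\le m/2$ and mutation length $p\ge1$. The bound on $k$ is the one its authors recommend. Put $q=1-k/m$. The initial live set $\mathcal L_0$ is an independent sample from the prior. Iteration $t$ has three steps.

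1. **Delete.** Let $r_t$ be the $k$-th largest value of $R$ on $\mathcal L_t$. Remove the $k$ worst points and record each with weight $q^t/m$.
2. **Resample.** Choose $k$ parents independently and uniformly from the survivors.
3. **Mutate.** From each parent, run $p$ slice updates in $K_{r_t}$. The resulting children and the survivors form $\mathcal L_{t+1}$.

A slice update draws $v=\Sigma_t^{1/2}\theta$, where $\theta$ is uniform on the unit sphere and $\Sigma_t$ is the empirical covariance of $\mathcal L_t$. It then applies the stepping-out and shrinkage procedures of Neal (2003), without caps, with step $w_tv$. The widths are prescribed and satisfy $0<w_t\le\bar w$ for a constant $\bar w$.

When the run stops at iteration $T$, the points of $\mathcal L_T$ are recorded with weight $q^T/m$. The estimate $\widehat Z_j(\beta)$ is the weighted sum of $e^{-\beta E}$ over the recorded points in $V_j$.

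These weights use the shrinkage factor $1-1/n_{\rm live}$ per death. The alternative $e^{-1/n_{\rm live}}$ changes those of iteration $t$ by a factor $\exp(O(1/m+tk/m^2))$.

Reducing the estimated volume by a factor $e$ takes $\Theta(mp)$ slice updates, so we call $mp$ the *cost*. We call a tuning *accurate* if, uniformly over drifts,

$$
\max_j\ \sup_{\beta\in[1/D,1]}\ \big|\widehat Z_j(\beta)/Z_j(\beta)-1\big|\to0\quad\text{in probability}.\tag{2}
$$

### 2.3 Constrained sampling and multimodality

Hit-and-run mixes rapidly on a well-rounded convex body (Lovász and Vempala, 2006). Zhang (2026) and Kook and Vempala (2026) give nearly quadratic bounds after whitening. These guarantees use the shape of the body in which the chain moves. After a contour splits, the live covariance no longer describes that shape.

The danger is familiar in qualitative form. PolyChord whitens each cluster separately (Handley et al., 2015), and regional adaptation has a similar purpose in MCMC (Craiu et al., 2009). We know of no earlier lower bound on its effect on the output of Nested Sampling.

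Known obstructions have other causes. Those of Woodard et al. (2009) and Ge et al. (2018) for Gaussian mixtures use modes of unequal width. Buchner (2026) studies the chance loss of modes from a finite live set. On our targets, exact sampling within wells keeps every mode with $O(\ln^2D)$ live points (Lemma 6).

The closest mathematical precedent is Bou-Rabee, Eberle and Oberdörster (2024). They show that a single hit-and-run chain on an ill-conditioned Gaussian can converge at a ballistic or a diffusive rate. The same distinction produces our exponents $1$ and $2$. We must also control selection and a metric that depends on the population. For that we hide the optimum at successive scales, an idea from oracle lower bounds (Nemirovski and Yudin, 1983).

## 3 Scaling limits of global whitening

### 3.1 Mutation length

**Degeneration of the directions.** Suppose $s<d$ and the wells have radius $r\ll D$. The live set has spread of order $D$ along the affine hull of the centres, and spread at most $r$ across it. Most directions therefore make an angle of order $r/D$ with the hull. The chain can cross a well parallel to the hull, but its $n$ transverse coordinates hardly move.

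For $s=1$, a direction with a substantial transverse part occurs about once in $D/r$ updates. For $s\ge2$ such directions are rarer, and transverse motion takes about $(D/r)^2$ updates. For $s=d$ there are no transverse coordinates.

**The threshold.** With $m=D^{o(1)}$, the critical mutation length on our family is

$$
p=D^{\kappa+o(1)}.
$$

If $s<d$ and $p\le D^{\kappa-\delta}$ for a fixed $\delta>0$, there is a drift for which, with probability tending to one,

$$
\widehat Z_j(1)\le\exp(-D^c)\quad\text{for some }j
$$

(Theorem 1(b)). The true value has order $D^{-d}$. Thus the run either loses almost all of the evidence or gives a mode almost no posterior weight. Conversely, $p=\lceil D^\kappa\ln^4D\rceil$ is accurate with $O(\ln^2D)$ live points and suitable widths (Theorem 2(a)).

### 3.2 Population size

Live points are cheap on an accelerator, so it is natural to keep $p$ small and increase $m$. For $s<d$ define

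$$
\vartheta_0=\max\{1,\,2\kappa/n\},\qquad \vartheta=\min\{\vartheta_0,\,(2\kappa+s)/n\}.\tag{3}
$$

By Theorem 1(a), every accurate tuning satisfies

$$
p\,m^{\vartheta}\ \ge\ D^{\kappa-o(1)}.\tag{4}
$$

If $n\ge2\kappa$ then $\vartheta\le1$, and the least cost of an accurate tuning is $D^{\kappa+o(1)}$. For a fixed number of modes, $\vartheta$ decreases like $1/d$, so live points become a poor substitute for longer chains. The table gives examples, omitting factors $D^{o(1)}$.

| Centres | Least cost $mp$ | Lower bound on $m$ when $p=d$ |
|---|---|---|
| Two, $d\ge4$ | $D$ | $D^{(d-1)/3}$ |
| Five, affinely independent, $d=10$ | $D^2$ | $D^2$ |
| Five, affinely independent, $d=20$ | $D^2$ | $D^4$ |
| Affinely spanning $\mathbb R^d$ | $1$ | none claimed |

### 3.3 A displacement metric

Let $x_i$ and $y_i$ be the parents and children of iteration $t$. Keep $\Sigma_0$, and replace the later live covariances by

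$$
\Sigma_{t+1}=\frac1{2k}\sum_{i=1}^k(y_i-x_i)(y_i-x_i)^{\top}.\tag{5}
$$

A chain that stays in its well contributes nothing about the distance between wells. The rule is affine equivariant, takes one matrix product and needs no cluster labels. Its form is borrowed from within-chain variance estimates (Gelman and Rubin, 1992) and from covariance adaptation in evolution strategies (Hansen, 2016).

With (5) and suitable widths, $p=\lceil\ln D\rceil$ is accurate on our family for every $s$. The whole run uses $O(\ln^4D)$ slice updates (Theorem 2(b)).

### 3.4 Remarks on assumptions

The lower bounds are worst-case statements over the drift. They concern a vanishing relative perturbation of the Gaussian energy, and we do not prove them for $\zeta=0$. The upper bounds hold for every drift, but use one width for a constant number of initial iterations and another afterwards.

The lower bounds allow a covariance ridge as large as the posterior variance within a mode. They do not cover larger regularisation. Without a ridge the algorithm is affine equivariant, so all results transfer to affine images of our targets.

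The bound (4) uses the range of temperatures in (2). Since NSS only compares energies, $\widehat Z_j(\beta)$ is also the output of a run of the same length on the wider wells with energy $\beta E$. We prove failure at $\beta=1$ itself only under the stronger condition of Theorem 1(b).

## 4 Discussion

The two main mixture benchmarks of Yallup et al. (2026) fall on opposite sides of this classification. Forty centres in the plane span the space, while five centres in ten dimensions cannot. Our results are asymptotic and assume equal shapes, so they do not contradict those experiments. They do show that success with many modes need not carry over to fewer: on our family, adding modes until the centres span the space removes the polynomial cost.

Two questions remain. We do not claim that the exponent $\vartheta$ is optimal, and we have not determined the least cost when $0<n<2\kappa$. Also, (5) pools all chains into one matrix. Modes with very different shapes may need different metrics, and Theorem 2 does not cover them.

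## 5 Conclusion

On nearly Gaussian modes whose centres do not span the space, global whitening forces NSS to pay a power of the separation in the worst case. With subpolynomial populations, that power is one for collinear centres and two otherwise. On the same targets, estimating the metric from displacements gives polylogarithmic cost and retains the batched structure of the algorithm.

## Appendix A: Proofs

Throughout, $D$ is large, and "with high probability" means with probability tending to one. Unless stated otherwise, constants $c,C$ depend only on $d$, the centres and $\bar w$. Energies of distinct points are almost surely distinct, since a line meets each level surface in finitely many points.

### A.1 Technical lemmas

Give each point of $\mathcal L_t$ the weight $q^t/m$, and let dead points keep their recorded weights.

**Lemma 1 (Inherited weight).** *At a bounded stopping time, mark some live points. Let children inherit marks, and allow further children to be marked at birth. Let $W_t$ be the total weight of marked points, live or dead, at the start of iteration $t$. Let $B$ be the initial marked weight plus the birth weights of the further marked children. Then, conditionally on the past,*

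$$
\mathbb P\big(\sup_tW_t\ge y\big)\le \mathbb E B/y\qquad(y>0).
$$

*Proof.* Suppose that $h$ marked points survive the deletion in iteration $t$. Together with their children, they number $h+kh/(m-k)=h/q$ in expectation. Each then has weight $q^{t+1}/m$, so inheritance preserves expected weight. Hence $W_t$ is a nonnegative submartingale with $\mathbb EW_t\le\mathbb EB$. Apply Doob's inequality. ∎

The *generation* $g(x)$ of a point is the number of births in its ancestry, with $g=0$ on $\mathcal L_0$.

**Lemma 2 (Generations).** *For fixed $t_*$, the probability that some point of $\mathcal L_0,\dots,\mathcal L_{t_*}$ has generation at least $G$ is at most $mq^{-2t_*}2^{-G}$.*

*Proof.* Put $\Phi_t=\sum_{x\in\mathcal L_t}2^{g(x)}$. The conditional mean of $\Phi_{t+1}$ is at most $(1+2k/(m-k))\Phi_t\le q^{-2}\Phi_t$. Apply the maximal inequality to the nonnegative supermartingale $q^{2t}\Phi_t$. ∎

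### A.2 Lemmas for separated wells

In A.2 and A.3 we assume $s<d$, and allow $\Sigma_t$ to be the live covariance plus $\lambda I$, with $0\le\lambda\le1$. Translate coordinates so that $a_1=0$. Let $A$ be the span of the centres, and let $Q$ be the orthogonal projection onto $A^\perp$.

A *flat* is an affine hyperplane of $A$ spanned by centres. When $s=1$, it is a single centre. There are finitely many flats. A live set in $K_{\sqrt D}$ is *$f$-spread* if, for every flat, at least $fm$ of its points lie in wells whose centres are off that flat.

A birth is a *jump* if $|Q(\text{child}-\text{parent})|>1$.

**Lemma 3 (Transverse motion).** *Let $1\le\rho\le\sqrt D$ and $0<f\le1$. Suppose that $\mathcal L_t\subset K_\rho$ is $f$-spread. For any parent, the conditional probability of a jump in iteration $t$ is at most*

$$
Cp\left(\frac{\rho^2}{D\sqrt f}\right)^{\kappa}\ln D .
$$

*Proof.* Put $\epsilon=\rho/(D\sqrt f)$. We may assume that $\rho\epsilon$, and hence $\epsilon$, is below a small constant, since otherwise the bound exceeds one.

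*Step 1: the metric.* The centres of the wells holding at least $fm/M$ points affinely span $A$. Otherwise they would lie in a flat with fewer than $fm$ points off it.

By compactness, for every unit $u\in A$, two of these centres satisfy $|\langle u,a_i-a_j\rangle|\ge c$. The live standard deviation along $u$ is therefore at least $cD\sqrt f-\rho$. Thus, for unit vectors,

$$
u^\top\Sigma_tu\ge cD^2f\quad(u\in A),\qquad u^\top\Sigma_tu\le2\rho^2\quad(u\in A^\perp).\tag{6}
$$

By the min–max principle, the top $s$ eigenvalues are at least $cD^2f$ and the other $n$ are at most $2\rho^2$. Let $Q'$ project onto the eigenvectors of the latter. For unit $u\in A^\perp$ we have $cD^2f\,|(I-Q')u|^2\le2\rho^2$. Hence $\|Q(I-Q')\|\le C\epsilon$, and

$$
|Qy|\le|Q'y|+C\epsilon|y|\qquad\text{for all }y.\tag{7}
$$

*Step 2: the directions.* The unit direction $e=v/|v|$ is a normalised $N(0,\Sigma_t)$ vector. So $|Q'e|\le C\epsilon|g'|/|g|$ for independent standard Gaussians $g\in\mathbb R^s$ and $g'\in\mathbb R^n$. Since $\kappa\le s$, we have $\mathbb P(|g|\le y)\le Cy^\kappa$ for all $y>0$. Therefore $\mathbb P(|Q'e|>y)\le C(\epsilon/y)^\kappa$. Integrating over $y\le1$ and using $\epsilon\ge1/D$ gives

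$$
\mu:=\mathbb E|Q'e|^\kappa\le C\epsilon^\kappa\ln D.\tag{8}
$$

*Step 3: one well.* First run the chain $x_0,\dots,x_p$ as though the other wells were absent. Measure positions from the centre of its ball. Each update is uniform on a chord, so

$$
x_{i+1}=x_i+h_ie_i,\qquad |h_i|\le2\rho,\qquad \mathbb E[h_i\mid x_i,e_i]=-\langle x_i,e_i\rangle .
$$

By (7), a jump requires $|Q'(x_p-x_0)|>1/2$.

If $\kappa=1$, Markov's inequality bounds this probability by $4p\rho\mu$.

If $\kappa=2$, put $J=\mathbb E[ee^\top]$. By sign symmetry, $J$ is diagonal in an eigenbasis of $\Sigma_t$, so $\|Q'J\|\le\mu$. The conditional mean increment of $Q'x_i$ is $-Q'Jx_i$. These means sum to a vector of length at most $p\rho\mu$, and the remaining martingale has second moment at most $4p\rho^2\mu$. When $p\rho^2\mu\le1/4$, Chebyshev's inequality bounds the jump probability by $64p\rho^2\mu$. Otherwise that bound is trivial.

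In both cases, (8) gives the required estimate.

*Step 4: other wells.* With the same random numbers, the true update agrees with that of Step 3 unless the latter evaluates a point in another well. Fix the direction. Another well meets the line in an interval $I$ of length at most $2\rho$, at distance at least $cD$ from the current chord.

The final stepping-out endpoint overshoots the chord by an amount uniform on $[0,w_t|v|]$. It can reach $I$ only if $w_t|v|\ge cD$, so it lands there with probability at most $C\rho/D$.

For shrinkage, consider the first proposal between the current point and the far end of $I$. It is uniform on the part of that segment inside the bracket. This part either misses $I$ or has length at least $cD$. If the proposal misses $I$, it is accepted or removes $I$ from the bracket. So shrinkage also reaches $I$ with probability at most $C\rho/D$.

Since $\rho/D\le\epsilon$, this suffices for $\kappa=1$. If $\kappa=2$, choose a unit $u\in A$ orthogonal to the difference of the two centres. Because $|v|\le CD$, a line meeting both wells must satisfy

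$$
|\langle\theta,\Sigma_t^{1/2}u\rangle|=|\langle v,u\rangle|\le C\rho .
$$

By (6), this has probability at most $C\epsilon$. In either case, the two chains disagree within $p$ updates with probability at most $Cp\epsilon^\kappa$. ∎

A live set that is not spread can have a better metric. The next lemma shows that it has by then lost the weight of a mode.

**Lemma 4 (Depleted wells).** *Suppose that, at a bounded stopping time $\sigma$, the set $\mathcal L_\sigma\subset K_{\sqrt D}$ is not $f$-spread. Then there is a well with the following property. With conditional probability at least $1-1/y$, for every $T\ge\sigma$, the weight recorded in it from iteration $\sigma$ onwards is at most $Cyfq^\sigma$. If $f=1/m$, this weight is zero.*

*Proof.* Choose a flat with fewer than $fm$ live points off it, and let $u\in A$ be its unit normal. In the coordinate $\langle u,x\rangle$, the wells on the flat lie within $\sqrt D$ of one value. A gap of width at least $cD$ separates them from all other wells.

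If a fraction $\phi$ of the live points is off the flat, then $u^\top\Sigma_tu\le C\phi D^2+2D$. Hence there is a constant $c_1>0$ such that $\phi\le c_1$ makes $|\langle u,w_tv\rangle|$ smaller than the gap. Stepping-out then stops before crossing the gap, so no chain passes between the two groups of wells.

Mark the points off the flat at time $\sigma$. Let $t'$ be the first time from then on at which $\phi>c_1$. Through $t'$, the marked live points are exactly those off the flat. By Lemma 1, with probability at least $1-1/y$, the marked weight never exceeds $yfq^\sigma$.

If $t'$ is finite, all weight recorded from $t'$ onwards totals $q^{t'}\le W_{t'}/c_1$. This proves the bound for any well off the flat. If $f=1/m$, nothing is marked and $t'=\infty$. ∎

### A.3 The lower bound

It remains to show that selection cannot find the transverse position of the optimum without jumps. We arrange this by choosing the drift at random.

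Assume $pm^\vartheta\le D^{\kappa-\delta}$. Let $\Lambda=D^\gamma$, where $\gamma>0$ is small in terms of $d$ and $\delta$. Let $L$ be the least integer with $\Lambda^{(L-3)n}\ge m$. Since $\vartheta\ge2\kappa/n$, small $\gamma$ gives

$$
\Lambda^L\le\Lambda^4m^{1/n}\le\sqrt D.\tag{9}
$$

In particular, $L$ is bounded as $D\to\infty$.

For $1\le l\le L$, let $\xi_l$ be independent and uniform in the ball of radius $\eta\Lambda^l/2$ in $A^\perp$. Set $\zeta=0$ on $[\Lambda^L,\infty)$ and

$$
\zeta(\Lambda^{l-1})=\zeta(\Lambda^l)+\xi_l .
$$

Interpolate linearly, and keep $\zeta$ constant on $[0,1]$. For $\Lambda\ge2$ this is a drift.

Call $x$ *on target* if $|Qx-\zeta(0)|\le3\Lambda$. Say that iteration $t$ lies in *block $l$* if $\Lambda^l\le r_t<\Lambda^{l+1}$.

**Lemma 5 (Hidden drift).**

*(a) Let $1\le l\le L$. The event $\{r_t\ge\Lambda^l\}$, and all positions through $\mathcal L_{t+1}$ on that event, do not depend on $\xi_l$. Given the sampler's random numbers and the other increments, each such position, and each initial point, is on target with probability at most $(6/\eta)^n\Lambda^{-(l-1)n}$.*

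*(b) With high probability, every iteration in a block $l\in[1,L-2]$ has $\mathcal L_t\subset K_{\Lambda^{l+2}}$.*

*Proof.* (a) The contours $K_r$ with $r\ge\Lambda^l$ do not involve $\xi_l$. They determine whether the threshold is at least $\Lambda^l$ and, while it is, every deletion and membership test. The metric uses only positions. Parents can be selected by index, without ordering the survivors.

The point $\zeta(0)$ is $\xi_l$ plus the other increments. The stated probability is therefore bounded by the volume ratio of balls of radii $3\Lambda$ and $\eta\Lambda^l/2$.

(b) Let $\tau_l$ be the first iteration with $r_t<\Lambda^l$. As in (a), neither $\tau_l$ nor $\mathcal L_{\tau_l}$ depends on $\xi_l$. A point of this set lies in $K_{\Lambda^{l-1}}$ only if

$$
|Qx-\zeta(\Lambda^l)-\xi_l|<\Lambda^{l-1},
$$

which has probability at most $(2/(\eta\Lambda))^n$.

The event $r_{\tau_l}<\Lambda^{l-1}$ requires this of more than half the live set. By Markov's inequality, with high probability it occurs for no $l$. An iteration in block $l\le L-2$ must then come strictly after $\tau_{l+2}$, which proves the claim. ∎

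**Theorem 1 (Lower bound).** *Let $1\le s<d$ and fix $\delta>0$. Let $m$, $k\le m/2$, $p$ and the widths $w_t\le\bar w$ depend on $D$. Use the live covariance, with an optional ridge $\lambda I$, $0\le\lambda\le1$. In each case below there are a constant $c>0$, depending also on $\delta$, and a drift for each $D$, such that the conclusion holds with high probability, simultaneously for every stopping iteration $T$.*

*(a) If $pm^{\vartheta}\le D^{\kappa-\delta}$, then for some $j$ and some $\beta\in[1/D,1]$,*

$$
\big|\ln\widehat Z_j(\beta)-\ln Z_j(\beta)\big|\ge c\ln D .
$$

*(b) If $pm^{\vartheta_0+\kappa/2}\le D^{\kappa-\delta}$, then $\widehat Z_j(1)\le\exp(-D^c)$ for some $j$.*

*Proof.* The hypothesis of (b) implies that of (a), so the random drift is defined in both cases. It suffices to prove the conclusions for that drift, since averaging then gives a deterministic one. Put $f=\Lambda^{-2d-3}$ in (a) and $f=1/m$ in (b).

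*Step 1: a stopping time.* Let $\sigma$ be the first iteration $t$ at which

- (S1) $q^t\le e^{-\sqrt\Lambda}$ or $r_t<\Lambda$,

or at which $t$ lies in a block $l\in[1,L-2]$ and one of the following holds:

- (S2) $\mathcal L_t\not\subset K_{\Lambda^{l+2}}$;
- (S3) $q^t>\Lambda^{(l+1)d+1}D^{-d}$ (used only in part (a));
- (S4) $\mathcal L_t$ is not $f$-spread.

By (S1), at most $3m\sqrt\Lambda$ points are created before $\sigma$, counting the initial ones. Call such a point *early* if it is initial or is born with $r_t\ge\Lambda^{L-1}$.

Three statements hold with high probability. First, (S2) never occurs, by Lemma 5(b). Second, every point through $\mathcal L_\sigma$ has generation below $\Lambda$, since Lemma 2 bounds the contrary probability by $4me^{2\sqrt\Lambda}2^{-\Lambda}$. Third, no early point is on target. Indeed, by Lemma 5(a) and the choice of $L$, the expected number is at most

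$$
3m\sqrt\Lambda\,(6/\eta)^n\Lambda^{-(L-2)n}\le3\sqrt\Lambda\,\big(6/(\eta\Lambda)\big)^n\to0 .
$$

*Step 2: founders.* A *founder* is an on-target child born by a jump before $\sigma$, in a block $l\in[1,L-2]$. Mark the founders and their descendants, and let $W_t$ be their weight.

Suppose that $t\le\sigma$, $x\in\mathcal L_t$ and $R(x)<\Lambda$. Then $|Qx-\zeta(0)|\le2\Lambda$. Trace the ancestry of $x$ backwards until reaching an early point or a point born by a jump. On the events of Step 1, the intervening births move $Qx$ by at most $\Lambda$ in total. That ancestor is on target, so it is a founder. Thus

$$
\text{for }t\le\sigma,\text{ every }x\in\mathcal L_t\text{ with }R(x)<\Lambda\text{ is marked}.\tag{10}
$$

*Step 3: counting founders.* Fix a birth in iteration $t$. Let $\mathcal A_{t,l}$ be the event that $t<\sigma$ and $t$ lies in block $l\in[1,L-2]$. On this event Lemma 3 applies with $\rho=\Lambda^{l+2}$.

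Neither $\mathcal A_{t,l}$ nor, on that event, the positions of parent and child depend on $\xi_l$. We may therefore multiply the bounds of Lemmas 3 and 5(a):

$$
\mathbb P(\mathcal A_{t,l}\text{ and the child is a founder})\le\mathbb P(\mathcal A_{t,l})\,\Lambda^{b}f^{-\kappa/2}\,pD^{-\kappa}\,\Lambda^{l(2\kappa-n)}.\tag{11}
$$

Here and below $b$ depends only on $d$ and may increase from line to line. Constants and logarithms are absorbed into a power of $\Lambda$.

Summing (11) over births and using (9) gives

$$
\mathbb E[\text{number of founders}]\le\Lambda^bf^{-\kappa/2}\,pm^{\vartheta_0}D^{-\kappa}.\tag{12}
$$

In part (a) we can also sum weights. All births from iteration $t$ onwards have total birth weight at most $\sum_{i\ge t}kq^{i+1}/m\le q^t$. By (S3), those in block $l$ before $\sigma$ have total birth weight at most $\Lambda^{(l+1)d+1}D^{-d}$. Since $d-n=s$, (9) and (11) give

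$$
\mathbb E[\text{birth weight of founders}]\le\Lambda^bf^{-\kappa/2}\,pm^{(2\kappa+s)/n}D^{-\kappa-d}.\tag{13}
$$

Choose $\gamma$ small enough that $\Lambda^{b+2d+3}\le D^{\delta/4}$. In part (b), and in part (a) when $\vartheta=\vartheta_0$, (12) shows that with high probability there are no founders. In the remaining case, apply Lemma 1 to (13). With high probability, then,

$$
\sup_tW_t\le D^{-d-\delta/2}\ \text{ in (a)},\qquad \sup_tW_t=0\ \text{ in (b)}.\tag{14}
$$

*Step 4: the output.* All points that die before $\sigma$ have $R\ge\Lambda$. They contribute at most $e^{-\Lambda^2/2}$ to $\widehat Z(1)$. There are three cases.

*Case 1: $T\le\sigma$, or (S1) holds at $\sigma$.* If $T\le\sigma$, then (10) bounds the weight of recorded points with $R<\Lambda$ by $W_T$. Otherwise, the weight recorded from $\sigma$ onwards is $q^\sigma$. Either this is at most $e^{-\sqrt\Lambda}$, or more than half of $\mathcal L_\sigma$ has $R<\Lambda$, and (10) gives $q^\sigma\le2W_\sigma$. Hence

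$$
\widehat Z(1)\le e^{-\Lambda^2/2}+e^{-\sqrt\Lambda}+2\sup_tW_t .
$$

By (1) and (14), the required conclusion follows in both parts.

*Case 2: $T>\sigma$, and (S3) holds at $\sigma$ in block $l$.* A weight of at least $q^{\sigma+1}\ge q^\sigma/2$ is recorded at radii below $\Lambda^{l+1}$. Take $\beta=\Lambda^{-2(l+1)}$, which lies in $[1/D,1]$ by (9). Then

$$
\widehat Z(\beta)\ge\tfrac12e^{-1/2}\Lambda^{(l+1)d+1}D^{-d}\ge c\Lambda\, Z(\beta).
$$

Some mode evidence is too large by a factor $c\Lambda$, which proves (a).

*Case 3: $T>\sigma$, and only (S4) holds at $\sigma$, in block $l$.* Let $j$ be the well given by Lemma 4. In part (b) it receives no further weight, so $\widehat Z_j(1)\le e^{-\Lambda^2/2}$.

In part (a), take $y=\Lambda$ in Lemma 4 and put $\beta=\Lambda^{-2(l-1)}$. Points that died before $\sigma$ have $R\ge\Lambda^l$. Since (S3) fails, with high probability

$$
\widehat Z_j(\beta)\le e^{-\Lambda^2/2}+Cf\Lambda^{(l+1)d+2}D^{-d}\le C\Lambda^{-1}Z_j(\beta).
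$$

All cases give the theorem with $c=\gamma/3$. ∎

### A.4 The upper bounds

Now allow $1\le s\le d$ and any drift, and use no ridge. Set

$$
m=2\lceil\ln^2D\rceil,\qquad k=m/2,\qquad T=\lceil d\log_2(D\ln D)\rceil.\tag{15}
$$

Choose a constant $t_0$ with $2^{-t_0}<\frac12\Pi(K_{c_0D})$. In the *ideal run*, each child is drawn independently and uniformly from $K_{r_t}$ when $t<t_0$, and from its parent's well when $t\ge t_0$. We abandon the ideal run if $r_{t_0-1}>c_0D$.

Write $K_{r_{-1}}=\Omega$, and let $P_A$ project onto the direction space of the affine hull of the centres. For matrices, $\asymp$ denotes two-sided comparison up to constants in the positive semidefinite order.

**Lemma 6 (The ideal run).** *The ideal run satisfies (2). With high probability it is not abandoned, and for all $t<T$ it has the following properties, with constants independent of the drift and of $\bar w$.*

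1. *$\Pi(K_{r_t})=(1+o(1))2^{-t-1}$. In particular, $r_t\ge c/\ln D$.*
2. *The live covariance is $\asymp D^2I$ for $t<t_0$, and $\asymp D^2P_A+r_t^2I$ afterwards.*
3. *The displacement metric is $\asymp D^2I$ for $t\le t_0$, and $\asymp r_t^2I$ afterwards.*
4. *For $t\ge t_0$, every parent is at distance at least $r_t/D$ from the boundary of its well.*

*Proof.* For $t\le t_0$, given the previous thresholds, $\mathcal L_t$ is an independent uniform sample of $K_{r_{t-1}}$. For later $t$, given the previous thresholds and the well labels, its points are independent and uniform in their wells. Both statements follow by induction, because conditioning a uniform point to survive makes it uniform on the smaller set.

The wells are congruent, so radii are independent of labels. The ratios $\Pi(K_{r_t})/\Pi(K_{r_{t-1}})$ are therefore independent $\mathrm{Beta}(m/2+1,m/2)$ variables. Their logarithms have mean $-\ln2+O(1/m)$ and variance $O(1/m)$. Since $T/m\to0$, Kolmogorov's inequality gives property 1 and rules out abandonment.

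From $t_0$ onwards, the survivors form a uniformly chosen half of the live set, independently of the labels. The fraction in each well is thus a martingale with increment variance $O(1/m)$. It stays within $o(1)$ of $1/M$ with high probability.

Given the labels, any fixed bounded empirical average of rescaled positions has variance $O(1/m)$. Chebyshev's inequality and $T/m\to0$ show that it concentrates simultaneously over all iterations.

For $t<t_0$, the contour has volume at least $cD^d$ and diameter at most $CD$, so its covariance is $\asymp D^2I$. For later $t$, the covariance of $K_{r_{t-1}}$ is

$$
D^2\operatorname{Cov}(a_1,\dots,a_M)+\frac{r_{t-1}^2}{d+2}\,I .
$$

After centring and whitening by the contour covariance, the live points are bounded. Concentration of their first two moments proves property 2.

Given the parents, the summands in (5) are independent. Each has mean at least the covariance of the set from which the child is drawn, and norm at most the squared diameter of that set. The same concentration argument proves property 3.

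Each survivor violates property 4 with probability at most $d/D$. A union bound over $O(\ln^3D)$ survivors proves that property.

Finally, let $X_j(r)=\Pi(K_r\cap V_j)$, and let $\widehat X_j(r)$ be the recorded weight in that set. Concentration on a finite grid, followed by monotonicity, shows that the fraction of $\mathcal L_t$ in $K_r\cap V_j$ is

$$
X_j(r)/\Pi(K_{r_{t-1}})+o(1),
$$

uniformly for $r\le r_{t-1}$ and $t_0\le t\le T$. Iteration $t$ therefore contributes an error $o(2^{-t})$ to $\widehat X_j(r)$, and contributes only if $r_t<r$. Summing gives $\widehat X_j(r)=(1+o(1))X_j(r)$ uniformly on $[r_{T-1},r_{t_0}]$.

Now use

$$
\widehat Z_j(\beta)=\int_0^\infty\beta r\,e^{-\beta r^2/2}\,\widehat X_j(r)\,dr
$$

and the same identity for $Z_j$. Radii below that interval contribute $O(2^{-T})=o(D^{-d})$ to either integral. Radii above it contribute at most $e^{-cD}$ when $\beta\ge1/D$. By (1), this proves (2). ∎

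We use the following mixing bound (Lovász and Vempala, 2006, Corollary 1.2). Let a convex body in $\mathbb R^d$ contain a ball of radius $r_-$ and lie in a ball of radius $r_+$. Start hit-and-run with uniform directions at distance $h$ from the boundary. It is within $\varepsilon$ of uniform in total variation after

$$
O\!\left(d^3\,(r_+/r_-)^2\,\ln\frac{r_+}{h\varepsilon}\right)\tag{16}
$$

steps.

**Theorem 2 (Upper bounds).** *Use the parameters (15). For a sufficiently large constant $\bar w$, let $w_t=\bar w$ for $t<t_0$ and $w_t=1/\bar w$ afterwards. NSS is accurate in each of the following cases:*

*(a) the metric is the live covariance and $p\ge D^\kappa\ln^4D$;*

*(b) the metric is (5) and $p\ge\ln D$.*

*Proof.* There are $O(\ln^3D)$ births. It suffices to show that, in states with the properties of Lemma 6, each child has law within $D^{-c}$ in total variation of its ideal law. Successive maximal couplings then make the two runs identical with high probability.

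Relative to the uniform law on the sphere, the direction $e=v/|v|$ has density

$$
(\det\Sigma_t)^{-1/2}\,(e^\top\Sigma_t^{-1}e)^{-d/2}\ \ge\ \prod_{i=1}^d(\lambda_{\min}/\lambda_i)^{1/2},\tag{17}
$$

where the $\lambda_i$ are the eigenvalues of $\Sigma_t$.

*Iterations $t<t_0$.* Both metrics are $\asymp D^2I$. Take $\bar w$ so large that the initial bracket has at least twice the diameter of $\Omega$. With probability at least $1/2$ it covers the whole chord of $\Omega$, and no stepping-out occurs. The first proposal is then uniform on a bracket of length at most $CD$.

By (17), the transition density is at least $cD^{-d}$ throughout the contour. The contour has volume at least $cD^d$, and the update preserves its uniform law (Neal, 2003). Doeblin's bound gives error at most $e^{-cp}$.

*Iterations $t\ge t_0$.* Increase $\bar w$ so that $|v|/\bar w<c_0D$. No bracket reaches another well, so each update is uniform on a chord of one ball.

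With uniform directions, this kernel has density at least $cr_t^{-d}$ throughout the ball (Smith, 1984). Indeed, its density is a dimensional constant divided by the chord length times $|x-y|^{d-1}$. If the right side of (17) is at least $\alpha$, Doeblin's bound therefore gives error at most $e^{-c\alpha p}$.

In case (b), and in case (a) with $s=d$, we can take $\alpha$ constant. In case (a) with $s=1$, we can take $\alpha=cr_t/D\ge c/(D\ln D)$. The stated values of $p$ suffice in these cases.

In case (a) with $2\le s<d$, apply $\Sigma_t^{-1/2}$. The chain becomes hit-and-run with uniform directions in an ellipsoid of axis ratio $O(D\ln D)$. Property 4 gives $r_+/h\le D^3$. By (16), $O(D^2\ln^3D)$ updates give error at most $1/D$. ∎

**Corollary 1 (Optimal exponents).** *Consider NSS with the live covariance, $k\le m/2$ and bounded widths, on the family of Section 2.1.*

1. *Among accurate tunings with $m=D^{o(1)}$, the least mutation length is $D^{\kappa+o(1)}$. The same holds if accuracy is required only at $\beta=1$.*
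2. *If $d-s\ge2\kappa$, the least cost $mp$ among all accurate tunings is $D^{\kappa+o(1)}$.*
3. *For two modes and $p=d$, accuracy requires $m\ge D^{(d-1)/3-o(1)}$.*

*Proof.* Theorem 2(a) gives the upper bounds. When $s=d$ the lower bounds are trivial. Otherwise, apply Theorem 1 along any sequence of values of $D$ on which a claimed bound fails by a fixed power. Part (b) gives statement 1. Part (a) gives statement 2 because $\vartheta\le1$, and statement 3 because $\kappa=1$ and $\vartheta\le3/(d-1)$. ∎
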